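\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Property}
\newtheorem{cor}{Corollary}
\newcommand{\carre}{\hfill$\blacksquare$}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\all}{\mathrm{all}}

\begin{document}

\title{\LARGE\bf The Cost of Stabilizing a Linearized Mixed Traffic System\\ with One Automated Vehicle, up to Polynomial Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the linearized dynamics of one connected and automated vehicle (CAV) and $n-1$ heterogeneous human-driven vehicles (HDVs) on a ring-road or an open-road. Mousavi, Bahrami, and Kouvelas proved that this system is stabilizable and detectable for all positive driver parameters. We determine what stabilization costs. For parameters in a fixed compact positive range and any set of measured vehicles, the optimal $H_2$ and $H_\infty$ norms over linear time-invariant output-feedback controllers lie between $cn^{-11}e^{\Lambda}$ and $Cn^{6}e^{\Lambda}$. Here $\Lambda$ is an explicit mountain-pass level of harmonic functions built from the drivers' frequency responses. The same formula, with all vehicles measured, governs the worst-case linear-quadratic cost over arbitrary inputs. We deduce a necessary and sufficient condition for subexponential cost. For periodic or independently drawn drivers we obtain the exact growth rates. When these are positive, measuring the whole ring instead of $o(n)$ neighbors strictly lowers the rate, but at most halves it. For identical drivers on a ring, we characterize when local feedback cannot improve on the rate obtained by holding a constant speed.
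\end{abstract}

\section{Introduction}

Automated vehicles will share the road with human drivers for a long time, and each of them can serve as a moving actuator for the traffic around it. Experiments on a circular track have shown that human drivers alone generate stop-and-go waves \cite{sugiyama}, and that one controlled vehicle among about twenty can remove them \cite{stern}. Stabilizability theorems support this observation for platoons of every size. They do not tell us how large the transients must be, or how much is gained by giving the CAV more information. This paper answers both questions for the linearized model, up to factors polynomial in the platoon size.

\subsection{Literature Review}

Stabilization of a ring of identical HDVs by one CAV was studied in \cite{cui,zheng}. Heterogeneous drivers were treated in \cite{wang}, under an algebraic restriction on their parameters. The closest work to ours is that of Mousavi, Bahrami, and Kouvelas \cite{mousavi}. They removed this restriction, proved stabilizability and detectability on both roads \cite[Theorems 1 and 2]{mousavi}, and formulated $H_\infty$ output-feedback synthesis through linear matrix inequalities. Related results include controllability and a study of control energy for leading cruise control \cite{lcc}, and local stabilization of a nonlinear ring of any size \cite{hayat}.

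It is also known that a stable mixed platoon can amplify perturbations strongly. Limitations of sparse control with car-following feedback laws are analyzed in \cite{cui,giammarino}, and exponential amplification along a string-unstable chain behind a CAV is discussed in \cite{molnar}. Recently, \cite{bahavarnia} bounded the number of automated vehicles needed for heterogeneous traffic when their gains are constrained. These works concern particular families of controllers. For fully automated strings, lower bounds for classes of distributed controllers appear in \cite{seiler,middleton,farnam}, and examples of exponentially large Riccati solutions appear in \cite{tsiamis}. We know of no earlier matching upper and lower bounds for the optimal cost of the mixed traffic system.

Our tools have classical origins. Poisson integrals are used to bound sensitivity functions in \cite{freudenberg}. The reduction to scalar model matching and the internal model structure of our controller are standard \cite{francis,morari}. Correcting a cutoff function by solving a $\bar\partial$-equation is a technique from the corona problem \cite[Ch.~VIII]{garnett}. The additional step here is to estimate the \emph{derivative} of the complementary sensitivity along a path, which gives a lower bound matching the $\bar\partial$ construction.

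\subsection{Contributions}

Stabilizability and detectability say that certain optimal costs are finite. We compute the size of these costs, for driver parameters in any fixed compact positive range.

\begin{itemize}
\item For every ordering of the drivers, every set $\MM$ of measured vehicles, and both roads, the optimal $H_p$ norm $\Gamma_p(\MM)$ over linear time-invariant (LTI) controllers satisfies
\[
cn^{-11}e^{\Lambda(\MM)}\le\Gamma_p(\MM)\le Cn^{6}e^{\Lambda(\MM)},\qquad p\in\{2,\infty\},
\]
with $\Lambda$ given by (\ref{Lambda}). The worst-case linear-quadratic cost over all inputs obeys the same bounds with the full-information value of $\Lambda$ (Theorems \ref{lower} and \ref{upper}).
\item These costs are subexponential in $n$ if and only if the largest amplification along a group of consecutive HDVs is subexponential (Theorem \ref{crit}).
\item For populations with a mean logarithmic gain, we find the exact growth rates under full and local communication (Theorem \ref{rates}). For identical drivers on a ring, an explicit inequality decides whether local feedback improves on the rate of constant-speed driving (Theorem \ref{ident}).
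\item The radius of unstructured uncertainty that admits a quadratic stability certificate is at most $Cn^{11}e^{-\Lambda(\MM)}$ (Corollary \ref{robust}).
\end{itemize}

All results concern the linearized model with noise-free measurements. The controllers in the upper bounds use the driver parameters and may have high order.

\subsection{Outline}

Section II presents the model and defines $\Lambda$. Section III proves the lower bounds, and Section IV constructs controllers that match them. Section V studies the growth with $n$. Section VI treats uncertainties, and Section VII concludes.

\section{Preliminaries}

We write $\imath$ for the imaginary unit, $\lambda=\sigma+\imath\omega$, and $\HH=\{\sigma\ge0\}$. For real $a$, let $a^\pm=\max\{\pm a,0\}$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the usual ones on the imaginary axis, and $H^2$ is the Hardy space of the open right half-plane. The Poisson extension of a function $w$ on $\mathbb R$ is
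\begin{equation}\label{poisson}
P[w](\sigma+\imath\omega)=\frac1\pi\int_{\mathbb R}\frac{w(\omega+\sigma t)}{1+t^2}\,dt .
\end{equation}
We use two standard facts.

\begin{fact}[{\cite[Ch.~II]{garnett}}]\label{f1}
If $f\in H^2$ and $\sigma>0$, then $\log|f(\lambda)|\le P[\log|f(\imath\,\cdot)|](\lambda)$.
\end{fact}

\begin{fact}[{\cite[Ch.~VIII]{garnett}}]\label{f2}
Let $\varphi$ be bounded, measurable, and supported in a disc of radius $R$. Then $K(\lambda)=\frac1\pi\iint\frac{\varphi(\zeta)}{\lambda-\zeta}\,dA(\zeta)$ is continuous, vanishes at infinity, and satisfies $|K|\le2R\sup|\varphi|$. Moreover, $\bar\partial K=\varphi$ in distributions.
\end{fact}

\subsection{Modeling a Mixed Traffic System}

We use the model of \cite{mousavi}, with $n\ge2$. Vehicle $1$ is the CAV, and $s_i,v_i$ are the deviations of spacing and velocity from equilibrium. The HDVs obey
\begin{equation}\label{hdv}
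\dot s_i=v_{i-1}-v_i,\qquad \dot v_i=\beta_{i1}s_i-\beta_{i2}v_i+\beta_{i3}v_{i-1}+d_i,\qquad i=2,\dots,n,
\end{equation}
where $d_i$ is a disturbance. The CAV obeys
\[
\text{ring-road: }\ \dot s_1=v_n-v_1,\ \ \dot v_1=u+d_1;\qquad\quad
\text{open-road: }\ \dot s_1=u_1-v_1,\ \ \dot v_1=u_2+d_1 .
\]
On the open-road, $u=(u_1,u_2)$, and the state $x=(s_1,v_1,\dots,s_n,v_n)$ ranges over $\XX=\mathbb R^{2n}$. On the ring-road the total spacing is conserved, which is the uncontrollable zero mode found in \cite{zheng,wang,mousavi}. There we work on the invariant space $\XX=\{\sum_is_i=0\}$.

The CAV measures $y=(s_k,v_k)_{k\in\MM}$, where $1\in\MM\subset\{1,\dots,n\}$. The performance output $z$ consists of all $\gamma_ss_i$, all $\gamma_vv_i$, and the components of $u$ with fixed positive weights. Here $\gamma_s,\gamma_v>0$.

Throughout, all $\beta_{ik}$ lie in a fixed interval $[\underline\beta,\overline\beta]\subset(0,\infty)$. The letters $c,C$ denote positive constants that depend only on this interval and on the weights in $z$. They may change from line to line.

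\textbf{Problem 1:} With $d=0$, determine
\[
J=\sup_{x(0)\in\XX,\ \|x(0)\|\le1}\ \inf_{u\in L^2}\|z\|_{L^2(0,\infty)} .
\]

\textbf{Problem 2:} For $p\in\{2,\infty\}$, determine $\Gamma_p(\MM)=\inf\|T_{zd}\|_p$. Here $T_{zd}$ is the closed-loop transfer matrix from $d$ to $z$. The infimum is over proper finite-dimensional LTI controllers from $y$ to $u$ that make the closed loop exponentially stable, with the plant state in $\XX$.

Stabilizability on $\XX$ is equivalent to $J<\infty$. Stabilizability together with detectability from the CAV's own state is equivalent to $\Gamma_\infty(\{1\})<\infty$.

For $i\ge2$, put
\[
D_i=\lambda^2+\beta_{i2}\lambda+\beta_{i1},\qquad G_i=\frac{\beta_{i3}\lambda+\beta_{i1}}{D_i},\qquad E_i=\frac{\lambda}{D_i},\qquad \Pi_i=G_2\cdots G_i,
\]
and let $\Pi_1=1$. Denoting Laplace transforms by the same letters as the signals, we obtain from (\ref{hdv})
\begin{align}
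v_i&=G_iv_{i-1}+f_i,\qquad f_i=E_i\,(d_i+v_i(0))+\beta_{i1}s_i(0)/D_i,\label{vel}\\
s_i&=\big[(\lambda+\beta_{i2}-\beta_{i3})v_{i-1}+(\lambda+\beta_{i2})s_i(0)-d_i-v_i(0)\big]/D_i .\label{spa}
\end{align}
The poles and zeros of all $G_i$ lie in a fixed compact subset of the open left half-plane. Hence, on $\HH$,
\begin{equation}\label{basic}
c\le\frac{|D_i|}{|1+\lambda|^2}\le C,\qquad c\le|(1+\lambda)G_i|\le C,\qquad \Big|\frac{G_i'}{G_i}\Big|\le\frac C{|1+\lambda|}.
\end{equation}
We fix $\omega_0\ge1$, depending only on $\underline\beta,\overline\beta$, such that $|G_i(\lambda)|\le1/2$ for $\lambda\in\HH$ with $|\lambda|\ge\omega_0$.

\subsection{The Pass Level}

Let $w_+,w_-\ge0$ be continuous even functions of at most logarithmic growth. Put $w=\max\{w_+,w_-\}$ and $h=P[w]$. The \emph{value} of a continuous path $\ell$ in $\HH$ from $\imath\omega_+$ to $\imath\omega_-$ is
\[
\min\Big\{w_+(\omega_+),\ w_-(\omega_-),\ \min_{\lambda\in\ell}h(\lambda)\Big\}.
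\]
The \emph{pass level} $\PP(w_+,w_-)$ is the supremum of the values of all such paths, constant paths included. It is monotone in each weight, positively homogeneous in the pair, and lies between $0$ and $\sup w_+$. We write $\PP_R$ for the supremum over paths in $\{|\lambda|\le R\}$.

To an interval of drivers $I=\{k+1,\dots,b\}$, with $1\le k<b\le n$, we attach the weights
\begin{equation}\label{weights}
w^I_+(\omega)=\max_{j\in I}\ \max_{j\le i\le n}\log\Big|\frac{\Pi_i}{\Pi_j}(\imath\omega)\Big|,\qquad
w^I_-(\omega)=\max_{j\in I}\ \max_{1\le i\le j}\log\Big|\frac{\Pi_i}{\Pi_j}(\imath\omega)\Big| .
\end{equation}
The first measures the amplification of a disturbance that originates in $I$ and is left alone. The second measures the motion required of the vehicles ahead in order to cancel it.

A measured vehicle $k$ also reveals the velocity $v_k+\dot s_k$ of its predecessor. Let $\KK$ therefore consist of $\MM$, the indices $k-1$ with $2\le k\in\MM$, and, on the ring-road, the index $n$. Each pair of consecutive elements $k<b$ of $\KK$ defines a \emph{block} $\{k+1,\dots,b\}$. If $\max\KK<n$, which happens only on the open-road, we call $I_\infty=\{\max\KK+1,\dots,n\}$ the \emph{tail}. Define
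\begin{equation}\label{Lambda}
\Lambda(\MM)=\max\Big\{\max_{\text{blocks }I}\PP(w^I_+,w^I_-),\ \max_\omega w_+^{I_\infty}(\omega)\Big\},
\end{equation}
omitting a term if there are no blocks or no tail. Let $\Lambda_\all=\Lambda(\{1,\dots,n\})$. In this case the blocks are the singletons $\{2\},\dots,\{n\}$.

The following estimates are proved in the Appendix. From now on, $\epsilon=n^{-2}$.

\begin{pro}\label{reg}
Fix $I=\{k+1,\dots,b\}$. Let $w_\pm=w^I_\pm$, $w=\max\{w_+,w_-\}$, $h=P[w]$, and $h_\pm=P[w_\pm]$.
\begin{enumerate}
\item[(a)] The weights are $Cn$-Lipschitz and at most $Cn\log(2+|\omega|)$. Each of $h,h_+,h_-$ changes by at most $Cn|\lambda-\lambda'|^{1/2}$ between points $\lambda,\lambda'\in\HH$. In particular, the change is at most $C$ over distances up to $3\epsilon$.
\item[(b)] For $|\omega|\ge\omega_0$, we have $w_+=0$ and $w=w_-=-\log|\Pi_b|$. There is a bounded continuous function $\psi$ on $\HH$, analytic in the interior, such that $F=e^\psi/\Pi_b$ satisfies $|F|=e^h$.
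\item[(c)] If $R\ge2\omega_0$, then $|h(\lambda)-w_-(R)|\le Cn/R$ for $\lambda\in\HH$ with $|\lambda|=R$. Consequently, $\PP-Cn/R\le\PP_R\le\PP$.
\end{enumerate}
\end{pro}

\section{Limits of Stabilizability and Detectability}

We first prove a scalar inequality and then reduce the traffic problem to it. Let $\kappa(\lambda)=\lambda/(1+\lambda)^3$.

\begin{lem}\label{L1}
Let $w_\pm=w_\pm^I$ and $\PP=\PP(w_+,w_-)$. Suppose that $T$ is analytic for $\sigma>0$, that $\kappa T\in H^2$, and that
\[
\|\kappa(1-T)e^{w_+}\|_2\le M,\qquad \|\kappa Te^{w_-}\|_2\le M .
\]
Then $M\ge cn^{-11}e^{\PP}$.
\end{lem}

\emph{Proof:} For $f\in H^2$, Fact \ref{f1} and Jensen's inequality give
\[
|f(\lambda)|^2e^{2h_\pm(\lambda)}\le P\big[|f|^2e^{2w_\pm}\big](\lambda)\le C\sigma^{-1}\|fe^{w_\pm}\|_2^2 .
\]
Apply this to $\kappa(1-T)$ and $\kappa T$ on the disc $|\lambda-\lambda_0|\le\epsilon/2$, where $\lambda_0=\epsilon+\imath\omega$. On this disc, $|\kappa|^{-1}\le C\epsilon^{-1}|1+\lambda_0|^2$, and $h_\pm$ differs from $w_\pm(\omega)$ by at most $C$. Hence, throughout the disc,
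\begin{equation}\label{near}
|1-T|\le CM\epsilon^{-3/2}|1+\lambda_0|^2e^{-w_+(\omega)},\qquad
|T|\le CM\epsilon^{-3/2}|1+\lambda_0|^2e^{-w_-(\omega)} .
\end{equation}
The functions $T$ and $T-1$ have the same derivative. We may therefore apply Cauchy's estimate to whichever has the better bound in (\ref{near}). Since $w(\omega)\ge h(\lambda_0)-C$, this gives
\begin{equation}\label{der}
|T'(\lambda)|\le CM\epsilon^{-5/2}|1+\lambda|^2e^{-h(\lambda)}
\end{equation}
on the line $\sigma=\epsilon$. The analytic function $T'F/(1+\lambda)^2$ has at most polynomial growth on $\sigma\ge\epsilon$, because $\kappa T\in H^2$ and $\psi$ is bounded. By the Phragm\'en--Lindel\"of principle, (\ref{der}) holds on all of $\sigma\ge\epsilon$.

Take $R=\omega_0n$. By Property \ref{reg}(c), there is a path $\ell$ in $\{|\lambda|\le R\}$, from some $\imath\omega_+$ to some $\imath\omega_-$, with value at least $\PP-C$. Tile $\{\sigma\ge\epsilon\}$ by closed squares of side $\epsilon$, and keep those that meet the translate $\ell+\epsilon$. There are at most $CR^2/\epsilon^2$ of them. Their union is connected, and $h\ge\PP-C$ on it by Property \ref{reg}(a).

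The union thus contains a polygonal path $\ell'$ of length at most $CR^2/\epsilon$ from $\epsilon+\imath\omega_+$ to $\epsilon+\imath\omega_-$. By (\ref{near}) and (\ref{der}),
\[
1\le|1-T(\epsilon+\imath\omega_+)|+|T(\epsilon+\imath\omega_-)|+\int_{\ell'}|T'|\,|d\lambda|
\le CMe^{-\PP}\epsilon^{-7/2}R^4\le CMe^{-\PP}n^{11}.
\]
\carre

\begin{theo}\label{lower}
On both roads, for every $\MM$ and $p\in\{2,\infty\}$,
\[
\Gamma_p(\MM)\ge cn^{-11}e^{\Lambda(\MM)},\qquad J\ge cn^{-11}e^{\Lambda_\all}.
\]
The first bound already holds for the closed-loop transfer matrix $\Phi$ from $d$ to $(v_1,\dots,v_n)$, under every stabilizing LTI controller.
\end{theo}

\emph{Proof:} Fix a block $I$ with last element $b$, and let $j\in I$. If $u=0$ and only $d_j$ acts, then (\ref{vel}) gives $v_i=\mathbf 1_{i\ge j}\Pi_iE_j\Pi_j^{-1}d_j$. For $i\in\KK$, the conditions $i\ge j$ and $i\ge b$ are equivalent. Every component of $y$ is then zero, a velocity indexed by $\KK$, or a difference of two such velocities divided by $\lambda$. Therefore the open-loop transfer function from $d_j$ to $y$ is $Y_IE_j/\Pi_j$, where the vector $Y_I$ does not depend on $j\in I$.

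It follows that, under any LTI controller, $\Phi_{1j}=-TE_j/\Pi_j$ for one rational function $T$ common to all $j\in I$. By (\ref{vel}),
\begin{equation}\label{Phi}
\Phi_{ij}=(\mathbf 1_{i\ge j}-T)\,\frac{\Pi_i}{\Pi_j}\,E_j,\qquad 1\le i\le n,\quad j\in I .
\end{equation}
For a stabilizing controller, $\Phi_{1j}\in H^2$. Thus $\kappa T=-\Phi_{1j}\Pi_jD_j/(1+\lambda)^3\in H^2$.

By (\ref{basic}), $|\kappa|\le C|E_j|/|1+\lambda|$. Also $|\Pi_{j-1}/\Pi_j|\ge c$, so omitting the terms $i=j$ from $w^I_-$ changes it by at most $C$. On the imaginary axis, (\ref{Phi}) therefore yields
\begin{equation}\label{point}
|\kappa|\Big(|1-T|e^{w^I_+}+|T|e^{w^I_-}\Big)\le\frac{C}{|1+\lambda|}\max_{1\le i\le n,\ j\in I}|\Phi_{ij}| .
\end{equation}
For both values of $p$, the $L^2$ norm of the right side is at most $C\|\Phi\|_p$. Lemma \ref{L1} now gives $\|\Phi\|_p\ge cn^{-11}\exp\PP(w^I_+,w^I_-)$.

For the tail, $Y_I=0$, so (\ref{Phi}) and (\ref{point}) hold with $T=0$. The maximum of $w_+^{I_\infty}$ is attained in $[-\omega_0,\omega_0]$. On an interval of length $\epsilon$ around a maximizer, this weight is within $C$ of its maximum and $|\kappa|\ge c|\omega|$. Hence $\|\Phi\|_p\ge c\epsilon^{3/2}\exp(\max w_+^{I_\infty})$. Since $\|T_{zd}\|_p\ge\gamma_v\|\Phi\|_p$, the first claim follows.

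For $J$, fix $j\ge2$, let $v_j(0)=1$, and let all other initial values be zero. Take any input with $z\in L^2$. The transformed velocities belong to $H^2$. Define $T=-v_1\Pi_j/E_j$, which is analytic for $\sigma>0$. By (\ref{vel}), $v_i$ equals the right side of (\ref{Phi}) with $I=\{j\}$. As before, $\kappa T\in H^2$, and (\ref{point}) holds with $v_i$ in place of $\Phi_{ij}$. Lemma \ref{L1} and Plancherel's theorem give $\|z\|_{L^2}\ge cn^{-11}\exp\PP(w_+^{\{j\}},w_-^{\{j\}})$. We conclude by maximizing over $j$.
\carre

\begin{rem}
The bound on $\Gamma_\infty$ covers all the output-feedback controllers considered in \cite{mousavi}. The bound on $J$ holds for arbitrary inputs, so it also covers nonlinear and time-varying feedback with complete knowledge of the state and the parameters.
\end{rem}

\section{Controller Synthesis: Without Uncertainties}

Theorem \ref{lower} shows that $T$ should be close to $1$ where $w_+$ is large and close to $0$ where $w_-$ is large. Above the pass level these frequencies lie in different components of a superlevel set of $h$. We use this separation to construct $T$.

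\subsection{A Filter for Each Block}

\begin{lem}\label{L2}
Let $I=\{k+1,\dots,b\}$, $w_\pm=w^I_\pm$, and $\PP=\PP(w_+,w_-)$. There is a stable, strictly proper, real rational function $Q_I$ such that $T_I=\Pi_bQ_I/(1+\lambda)$ satisfies, on the imaginary axis,
\begin{equation}\label{filter}
|1-T_I|\,e^{w_+}\le Cn^4e^{\PP},\qquad |1+\lambda|\,|T_I|\,e^{w_-}\le Cn^4e^{\PP}.
\end{equation}
\end{lem}

\emph{Proof:} Put $R=\omega_0n$ and $L=\PP+C_1$. We choose the constant $C_1>0$ larger than the oscillation of $h$ on $\HH\cap\{|\lambda|=R\}$, which is bounded by Property \ref{reg}(c). Let $U$ be the union of those components of $\{\lambda\in\HH:h(\lambda)>L\}$ that contain a point $\imath\omega$ with $w_+(\omega)>L$. These components are relatively open in $\HH$ and path connected.

By the definition of $\PP$, we have $w_-(\omega)\le L$ whenever $\imath\omega\in U$. Moreover, $U$ does not meet $|\lambda|=R$. Otherwise, a path in $U$ followed by an arc to $\imath R$ would have value greater than $\PP$. Since $w_+$ vanishes for $|\omega|\ge\omega_0$, it follows that $U\subset\{|\lambda|<R\}$.

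Define on $\HH$ the $\epsilon^{-1}$-Lipschitz function
\[
\chi(\lambda)=\min\{1,\ \mathrm{dist}(\lambda,\HH\setminus U)/\epsilon\}.
\]
If $\lambda\in U$ and $\chi(\lambda)<1$, then $\lambda$ is within $\epsilon$ of the relative boundary of $U$, where $h=L$. Thus $h(\lambda)\le L+C$. On the axis, $\chi<1$ consequently implies $w_+\le L+C$, and $\chi>0$ implies $w_-\le L$ and $|\omega|<R$. Hence
\begin{equation}\label{chi}
(1-\chi)e^{w_+}\le Ce^{\PP},\qquad |1+\lambda|\,\chi e^{w_-}\le Cne^{\PP}.
\end{equation}

The gradient of $\chi$ vanishes almost everywhere outside $\{0<\chi<1\}$. So $\varphi=(1+\lambda)F\,\bar\partial\chi$, extended by zero outside $\HH$, is supported in $\{|\lambda|\le R\}$ and is essentially bounded by $CRe^{\PP}/\epsilon$. Let $K$ be its transform from Fact \ref{f2}. Then $|K|\le CR^2e^{\PP}/\epsilon\le Cn^4e^{\PP}$. Set
\[
T_0=\chi-\frac{K}{(1+\lambda)F}.
\]
This function is continuous on $\HH$ and satisfies $\bar\partial T_0=0$ in the interior, where it is therefore analytic by Weyl's lemma. On the axis, $|1+\lambda|\,|T_0-\chi|\le Cn^4e^{\PP}e^{-w}$. Together with (\ref{chi}), this proves (\ref{filter}) for $T_0$.

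It remains to make the filter rational. The function
\[
Q_0=(1+\lambda)T_0/\Pi_b=(1+\lambda)\chi/\Pi_b-Ke^{-\psi}
\]
is continuous on $\HH$, analytic in the interior, and zero at infinity. The weights are even, so replacing $Q_0(\lambda)$ by $\frac12\big(Q_0(\lambda)+\overline{Q_0(\bar\lambda)}\big)$ preserves the bounds. The map $\lambda\mapsto1/(1+\lambda)$ takes $\HH\cup\{\infty\}$ onto a closed disc. By the density of polynomials in the disc algebra, $Q_0$ is a uniform limit of real polynomials in $1/(1+\lambda)$ without constant term. Since $|\Pi_b|e^w=|e^\psi|$ is bounded on the axis, a sufficiently close approximant $Q_I$ satisfies (\ref{filter}) with $C$ increased by one.
\carre

\subsection{Output-Feedback Controller}

\begin{theo}\label{upper}
On both roads, for every $\MM$ and $p\in\{2,\infty\}$,
\[
\Gamma_p(\MM)\le Cn^6e^{\Lambda(\MM)},\qquad J\le Cn^6e^{\Lambda_\all}.
\]
\end{theo}

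\emph{Proof:} Use $u=-v_1+r$ on the ring-road, and $u_1=v_1-s_1$, $u_2=-v_1+r$ on the open-road. With the new input $r$, the plant is exponentially stable on $\XX$. Indeed, after eliminating $s_1$ on the ring, it is block triangular with characteristic factors $\lambda+1$ and $D_i$.

To reject the CAV's own disturbance, choose a constant $\nu\ge1$ with $|\lambda G_i|\le\nu$ on $\HH$ for all $i$, and put $S=(\lambda/(\lambda+\nu))^n$. Both $|\lambda/(\lambda+\nu)|$ and $|G_i\lambda/(\lambda+\nu)|$ are at most one on $\HH$. Therefore
\begin{equation}\label{S}
|\Pi_iS|\le1\quad(1\le i\le n),\qquad |1-S|\le\frac{n\nu}{|\lambda+\nu|}\le\frac{Cn}{|1+\lambda|}.
\end{equation}
For each block $I=\{k+1,\dots,b\}$, let $\eta_I=v_b-(\Pi_b/\Pi_k)v_k$. With the filters of Lemma \ref{L2}, define the controller by
\begin{equation}\label{ctrl}
r=-(1-S)\big[(1+\lambda)v_1-r\big]-\sum_{\text{blocks }I}Q_I\eta_I .
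\end{equation}
Each velocity indexed by $\KK$ is either measured or equal to $v_l+\lambda s_l$ for some $l\in\MM$. The filters $1-S$ and $Q_I$ are strictly proper. The right side of (\ref{ctrl}) is thus a stable proper filter of $(y,r)$, with no feedthrough from $r$.

From zero initial conditions, the plant equations give
\[
(1+\lambda)v_1-r=d_1,\qquad \eta_I=\sum_{j\in I}\frac{\Pi_b}{\Pi_j}E_jd_j .
\]
Hence the loop opened at $r$ is an exponentially stable system with zero transfer function. Closing this loop leaves the characteristic polynomial unchanged, so the controller is stabilizing.

Set $T_I=0$ for the tail. The closed loop satisfies
\[
v_1=\frac{S}{1+\lambda}d_1-\sum_IT_I\sum_{j\in I}\frac{E_j}{\Pi_j}d_j,\qquad
r=-(1-S)d_1-\sum_I(1+\lambda)T_I\sum_{j\in I}\frac{E_j}{\Pi_j}d_j .
\]
Thus $\Phi_{i1}=\Pi_iS/(1+\lambda)$, and (\ref{Phi}) holds with $T=T_I$ for $j\in I$. By (\ref{weights}), (\ref{filter}), (\ref{S}), and $|E_j|\le C/|1+\lambda|$, every transfer function from a component of $d$ to a velocity or to $r$ is bounded on the axis by
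\begin{equation}\label{entry}
Cn^4e^{\Lambda(\MM)}/|1+\lambda| .
\end{equation}
By (\ref{spa}), the same holds for $s_2,\dots,s_n$. On the open-road $s_1=0$, while on the ring-road $s_1=-\sum_{i\ge2}s_i$ costs one more factor $n$. The components of $u$ also obey (\ref{entry}). The Frobenius norm of $T_{zd}(\imath\omega)$ is therefore at most $Cn^6e^{\Lambda(\MM)}/|1+\imath\omega|$, which bounds both norms.

For $J$, let $d=0$, and let $f_j$ be as in (\ref{vel}). Prescribe
\[
v_1=\frac{S}{1+\lambda}v_1(0)-\sum_{j=2}^nT_{\{j\}}\frac{f_j}{\Pi_j}.
\]
The required acceleration has the transform
\[
\lambda v_1-v_1(0)=-\Big(1-S+\frac S{1+\lambda}\Big)v_1(0)-\sum_{j=2}^n\lambda T_{\{j\}}\frac{f_j}{\Pi_j},
\]
which is stable and strictly proper. On the open-road, also take $u_1=v_1-s_1$, so that $s_1=s_1(0)/(1+\lambda)$. The coefficients of $s_j(0)$ and $v_j(0)$ in $f_j$ are at most $C/|1+\lambda|$. The preceding entry bounds thus apply to the map from $x(0)$ to $z$, with $\Lambda_\all$ in place of $\Lambda(\MM)$. Plancherel's theorem completes the proof.
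\carre

\begin{rem}
Any finite list of positive parameters lies in some interval $[\underline\beta,\overline\beta]$. Theorem \ref{upper} therefore contains the stabilizability and detectability theorems of \cite{mousavi} on $\XX$. Theorems \ref{lower} and \ref{upper} together determine $\log J$ and $\log\Gamma_p$ with an error $O(\log n)$, uniformly over the drivers and the communication pattern.
\end{rem}

\section{Growth with the Platoon Size}

\subsection{Arbitrary Drivers}

Let
\[
\Sigma=\max_\omega\ \max_{2\le j\le i\le n}\log|(\Pi_i/\Pi_j)(\imath\omega)|
\]
be the largest logarithmic amplification from one HDV to another behind it. Taking all $Q_I=0$ in (\ref{ctrl}) gives a CAV that ignores the HDVs and only regulates its own speed. The entry estimates in the proof of Theorem \ref{upper} then give the cost bound $Cn^2e^\Sigma$. In particular, all costs are at most $Cn^2$ if every $\|G_i\|_\infty\le1$.

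\begin{theo}\label{crit}
On both roads and for every $\MM$,
\[
c\,\Sigma^{3/2}n^{-1/2}-C\le\Lambda_\all\le\Lambda(\MM)\le\Sigma .
\]
Consequently, along any sequence of platoons with $n\to\infty$, each of $J$, $\Gamma_2(\MM)$, and $\Gamma_\infty(\MM)$ is $e^{o(n)}$ if and only if $\Sigma=o(n)$.
\end{theo}

\emph{Proof:} The last two inequalities follow from the monotonicity of $\PP$ and from $\PP\le\max w_+$.

Choose a constant $C_0$ with $\log\|G_i\|_\infty\le C_0$ for all $i$. For the first inequality we may assume $\Sigma\ge4C_0$. Let $\Sigma$ be attained at indices $j_0\le i$ and a frequency $\omega_1$, so that $|\omega_1|<\omega_0$. Put $j=j_0+\lfloor\Sigma/(2C_0)\rfloor\le i$, and take $I=\{j\}$. Then $w_+(\omega_1)\ge\Sigma/2$ and $j-1\ge c\Sigma$.

By Property \ref{reg}(a), $w_+\ge\Sigma/4$ within distance $\delta=c\Sigma/n\le1$ of $\omega_1$. By Property \ref{reg}(b), $w_-\ge(j-1)\log2\ge c\Sigma$ for $|\omega|\ge\omega_0$. These two bounds and (\ref{poisson}) give, for $0<\sigma\le2\omega_0$,
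\[
h(\sigma+\imath\omega_1)\ge c\Sigma\max\big\{\min\{1,\delta/\sigma\},\ \sigma\big\}\ge c\Sigma\sqrt\delta .
\]
Follow this horizontal ray from $\imath\omega_1$ to the circle $|\lambda|=2\omega_0$, and then follow the circle to $2\imath\omega_0$. At points of the arc, the set $\{|\omega|\ge\omega_0\}$ has harmonic measure at least $1/2$, so $h\ge c\Sigma$. The path has value at least $c\Sigma\sqrt\delta$, as required. The final statement follows from Theorems \ref{lower} and \ref{upper}.
\carre

\subsection{Populations with a Mean Gain}

Fix an infinite sequence of drivers with parameters in $[\underline\beta,\overline\beta]$, and form each platoon from its first $n-1$ members. Assume that the limit
\begin{equation}\label{mean}
a(\omega)=\lim_{n\to\infty}n^{-1}\log|\Pi_n(\imath\omega)|
\end{equation}
exists for every $\omega$. This holds for periodic sequences. It holds almost surely for independent identically distributed drivers, by the strong law at rational frequencies and the derivative bound in (\ref{basic}). Define
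\[
a_*=\max_\omega a(\omega)\ge0,\qquad \mu(\theta_+,\theta_-)=\PP(\theta_+a^+,\theta_-a^-),\qquad \rho=\sup_{0\le\theta\le1}\mu(1-\theta,\theta).
\]
The \emph{rate} of a cost is the limit of $n^{-1}$ times its logarithm. A ring-road pattern is \emph{$m$-local} if $\MM\subset\{1,\dots,m\}\cup\{n-m+1,\dots,n\}$.

\begin{theo}\label{rates}
Under (\ref{mean}), the following hold for $p\in\{2,\infty\}$.
\begin{enumerate}
\item[(i)] On both roads, $J$ and $\Gamma_p(\{1,\dots,n\})$ have rate $\rho$.
\item[(ii)] On the ring-road with $o(n)$-local patterns, $\Gamma_p$ has rate $\mu(1,1)$. On the open-road with $\max\MM=o(n)$, it has rate $a_*$.
\item[(iii)] If there is no tail and each block has at most $\delta n$ vehicles, then
\[
\rho-o(1)\le n^{-1}\log\Gamma_p(\MM)\le(1+\delta)\rho+o(1).
\]
\item[(iv)] If $a_*=0$, all these rates vanish. If $a_*>0$, then
\[
0<\rho<\mu(1,1)\le\min\{2\rho,\ a_*\}.
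\]
\end{enumerate}
\end{theo}

\emph{Proof:} By (\ref{basic}), the convergence in (\ref{mean}) is locally uniform. Hence $\max_{i\le n}\big|\log|\Pi_i|-ia\big|=o(n)$ locally uniformly in $\omega$. For $I=\{k+1,\dots,b\}$, it follows that
\begin{equation}\label{lim}
w_+^I/n=(1-k/n)a^++o(1),\qquad w^I_-/n=(b/n)a^-+o(1),
\end{equation}
uniformly in $I$ and locally uniformly in $\omega$. All these functions are at most $C\log(2+|\omega|)$. Thus the corresponding Poisson extensions differ by $o(1)$ on each fixed half-disc, and the truncated levels $\PP_R$ differ by $o(1)$ as well.

The pairs $(1-k/n,b/n)$ lie in the triangle $\{\theta_+\le1,\ \theta_-\le1,\ \theta_++\theta_-\ge1\}$ and become dense in it. The estimate on the circle in Property \ref{reg}(c) therefore passes to the limit for every pair in this triangle. The truncation argument in the Appendix then gives
\[
0\le\mu(\theta_+,\theta_-)-\PP_R(\theta_+a^+,\theta_-a^-)\le C/R .
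\]
Since $\PP_R(\theta_+a^+,\theta_-a^-)$ is continuous in $(\theta_+,\theta_-)$, so is $\mu$ on the triangle. Letting first $n$ and then $R$ tend to infinity, we obtain, uniformly in $I$,
\begin{equation}\label{blockrate}
n^{-1}\PP(w^I_+,w^I_-)=\mu(1-k/n,\ b/n)+o(1).
\end{equation}
Similarly, (\ref{lim}) gives $n^{-1}\max w^I_+=(1-k/n)a_*+o(1)$ and $\Sigma/n\to a_*$.

We now apply Theorems \ref{lower} and \ref{upper}. Singletons in (\ref{blockrate}) give (i). A local pattern on the ring has a block with $k/n\to0$ and $b/n\to1$, and no block has a larger limiting level, by monotonicity. On the open-road, the tail has $k/n\to0$ and $\Lambda(\MM)\le\Sigma$. This proves (ii).

By homogeneity, $\mu(\theta_+,\theta_-)\le(\theta_++\theta_-)\rho$. For a block, $\theta_++\theta_-=1+|I|/n$, which gives (iii). The same inequality gives $\mu(1,1)\le2\rho$, and clearly $\rho\le\mu(1,1)\le a_*$.

If $a_*>0$, then $\rho>0$ by Theorem \ref{crit}. Since $\mu(1,0)=\mu(0,1)=0$, the supremum defining $\rho$ is attained at some $\theta\in(0,1)$. Monotonicity and homogeneity give $\rho\le\max\{\theta,1-\theta\}\,\mu(1,1)<\mu(1,1)$.
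\carre

\begin{rem}
By (iii), measuring $O(1/\delta)$ evenly spaced vehicles on a ring brings the rate within a factor $1+\delta$ of the full-information rate. By (ii), measuring $o(n)$ nearest neighbors gives the same rate as measuring only the CAV's own state.
\end{rem}

\subsection{Identical Drivers}

Let every HDV have parameters $(\beta_1,\beta_2,\beta_3)$ and transfer function $G$, so that $a(\omega)=\log|G(\imath\omega)|$. With $\omega_c^2=2\beta_1+\beta_3^2-\beta_2^2$,
\begin{equation}\label{G}
|G(\imath\omega)|^{-2}=1+\frac{\omega^2(\omega^2-\omega_c^2)}{\beta_1^2+\beta_3^2\omega^2}.
\end{equation}
Thus $a_*>0$ exactly when $\omega_c^2>0$, the usual condition for string instability. In that case (\ref{G}) has a positive second derivative with respect to $\omega^2$. Hence $a$ has a unique positive maximizer $\omega_*$, with $\omega_*<\omega_c$ and $a''(\omega_*)<0$. Explicitly, $\omega_*^2=\sqrt{q^2+q\omega_c^2}-q$, where $q=\beta_1^2/\beta_3^2$; see also \cite{bahavarnia}. Denote the group delay by
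\[
\tau(\omega)=-\mathrm{Re}\,\frac{G'}{G}(\imath\omega)=\frac{\beta_2(\beta_1+\omega^2)}{(\beta_1-\omega^2)^2+\beta_2^2\omega^2}-\frac{\beta_1\beta_3}{\beta_1^2+\beta_3^2\omega^2}.
\]

\begin{theo}\label{ident}
Consider identical drivers with $\omega_c^2>0$ on the ring-road, and an $m$-local pattern with $n>2m$. Then, for $p\in\{2,\infty\}$,
\[
cn^{-11}e^{(n-m-1)\mu(1,1)}\le\Gamma_p(\MM)\le Cn^6e^{n\mu(1,1)} .
\]
Moreover, $\mu(1,1)=\log\|G\|_\infty$ if and only if
\begin{equation}\label{test}
\tau(\omega_*)\le\frac2\pi\int_{|\omega|>\omega_c}\frac{-\log|G(\imath\omega)|}{(\omega-\omega_*)^2}\,d\omega .
\end{equation}
In particular, this is the case if $\tau(\omega_*)\le2\tau(0)$.
\end{theo}

\emph{Proof:} Here $w^I_+=(n-k-1)a^+$ and $w^I_-=(b-1)a^-$ exactly. Some block has $k\le m$ and $b\ge n-m$. Therefore $(n-m-1)\mu(1,1)\le\Lambda(\MM)\le n\mu(1,1)$, and the first claim follows from Theorems \ref{lower} and \ref{upper}.

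For the pair $(a^+,a^-)$, we have $h=P[|a|]=\log|G|+2P[a^-]$. Since $a^-$ vanishes near $\omega_*$, the function $h$ extends harmonically across the axis near $\imath\omega_*$. At this point, $h=a_*$ and $\partial_\sigma^2h=-a''(\omega_*)>0$. The derivative $N=\partial_\sigma h(\imath\omega_*)$ equals the right side of (\ref{test}) minus the left side.

Suppose $N\ge0$. Then $h(\sigma+\imath\omega_*)>a_*$ for small $\sigma>0$. Let $V$ be the component of $\{h>a_*\}$ in $\HH$ that contains these points. We claim that $V$ meets the axis. If $V$ is unbounded, this follows from $h\ge-\log|G|\to\infty$ as $|\lambda|\to\infty$. If $V$ is bounded and misses the axis, then $h=a_*$ on its boundary, contrary to the maximum principle. At a point of $V$ on the axis we have $|a|>a_*$, and hence $a^->a_*$. This produces a path of value $a_*$ from $\imath\omega_*$, so $\mu(1,1)=a_*$.

Suppose $N<0$. Then $\pm\imath\omega_*$ are strict local maxima of $h$ in $\HH$. Choose small half-discs around them whose diameters lie in $\{a>0\}$. For some $\delta\in(0,a_*)$, we have $h\le a_*-\delta$ on their arcs and $a^+\le a_*-\delta$ outside their diameters. A path of value greater than $a_*-\delta$ would start in one of the half-discs and end outside both, so it would cross an arc. This is impossible, and thus $\mu(1,1)<a_*$.

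Finally, $(\omega-\omega_*)^{-2}+(\omega+\omega_*)^{-2}\ge2\omega^{-2}$ for $|\omega|>\omega_*$. Since $a$ is even, the right side of (\ref{test}) is at least
\[
\frac2\pi\int_{\mathbb R}\frac{a^-(\omega)}{\omega^2}\,d\omega\ \ge\ -\frac2\pi\int_{\mathbb R}\frac{a(\omega)}{\omega^2}\,d\omega=2\tau(0).
\]
The last equality follows by dividing $\log|G(\sigma)|=P[a](\sigma)$ by $\sigma$ and letting $\sigma\to0$, using $a(\omega)=O(\omega^2)$ near zero.
\carre

\begin{rem}
The nominal drivers in the simulations of \cite{mousavi}, at $15\,\mathrm{m/s}$, have $(\beta_1,\beta_2,\beta_3)=(0.3\pi,\,1.5,\,0.9)$. The formulas above give
\[
\omega_*^2\approx0.204,\qquad \|G\|_\infty\approx1.024,\qquad \tau(\omega_*)\approx0.91<1.27\approx2\tau(0).
\]
With five measured HDVs ahead and five behind, as in that paper, the optimal norm is therefore $\|G\|_\infty^n$ up to polynomial factors. No LTI controller using these measurements improves on speed regulation alone by more than a polynomial factor. Measuring all vehicles strictly lowers the rate, to a value no smaller than $\frac12\log\|G\|_\infty$. Since $\|G\|_\infty^{20}\approx1.6$, these statements are compatible with the good performance reported in \cite{mousavi} for $n=20$.
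\end{rem}

\section{Controller Synthesis: With Uncertainties}

The robust design in \cite[Section V]{mousavi} encloses the parameter uncertainty in a norm ball around a nominal state matrix $A$, and seeks one quadratic Lyapunov function for the whole ball. Our lower bound limits the radius of any such ball. Below, $\Lambda$ is computed for the nominal drivers.

\begin{cor}\label{robust}
Suppose that an LTI controller and one quadratic Lyapunov function certify exponential stability of the closed loop for all state matrices $A+\Delta A$, where $\Delta A:\XX\to\XX$ is real and $\|\Delta A\|\le\varrho$. Then
\[
\varrho\le Cn^{11}e^{-\Lambda(\MM)} .
\]
\end{cor}

\emph{Proof:} Let $\bar A$ be the nominal closed-loop matrix, and let $Z$ be the isometric embedding of $\XX$ into the closed-loop state space. By \cite{kpz}, the family $\bar A+Z\,\Delta A\,Z^T$ with $\|\Delta A\|\le\varrho$ is quadratically stable if and only if $\bar A$ is Hurwitz and $\|Z^T(\lambda I-\bar A)^{-1}Z\|_\infty<1/\varrho$. The velocity coordinate vectors belong to $\XX$, so $\Phi$ is a compression of this transfer matrix. Hence $\|\Phi\|_\infty<1/\varrho$, and Theorem \ref{lower} applies.
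\carre

For a population satisfying (\ref{mean}) with $a_*>0$, a ball of fixed radius therefore admits no such certificate once $n$ is large, whichever vehicles are measured. This concerns the unstructured ball. It does not exclude designs that exploit the structure of the driver uncertainty.

\section{Conclusion}

For the linearized mixed traffic system with one CAV and driver parameters in a compact positive range, we have determined the worst-case linear-quadratic cost and the optimal LTI output-feedback $H_2$ and $H_\infty$ norms up to polynomial factors. One pass level accounts for the drivers, their order, and the available measurements. It yields a criterion for subexponential cost and, for populations with a mean gain, the exact effect of communication on the growth rate. The powers $n^{-11}$ and $n^6$ have not been optimized, so the bounds describe long platoons and are not numerical estimates for short ones. Finding the correct polynomial factors and treating several CAVs remain open.

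\appendix[Proof of Property \ref{reg}]

(a) By (\ref{basic}), each function in the maxima (\ref{weights}) has derivative at most $Cn/(1+|\omega|)$ in absolute value, and vanishes at $\omega=0$. This gives the Lipschitz and growth bounds. By the Cauchy--Schwarz inequality, it also gives $|w(t)-w(t')|\le Cn|t-t'|^{1/2}$, and likewise for $w_\pm$. Substitution in (\ref{poisson}) proves the remaining claim, because $\int(1+|t|)^{1/2}(1+t^2)^{-1}dt<\infty$.

(b) For $|\omega|\ge\omega_0$, the sequence $|\Pi_i(\imath\omega)|$ decreases with $i$. This gives the stated values of the weights. Thus $g=w+\log|\Pi_b|$ is Lipschitz, is supported in $[-\omega_0,\omega_0]$, and satisfies $|g|\le Cn$. Set
\[
\psi(\lambda)=\frac1\pi\int_{\mathbb R}\frac{g(t)}{\lambda-\imath t}\,dt .
\]
By the Plemelj--Privalov theorem, $\psi$ extends continuously to $\HH$. It satisfies $|\psi(\lambda)|\le Cn/|\lambda|$ for $|\lambda|\ge2\omega_0$, so it is bounded. Its real part is $P[g]$. The rational function $\Pi_b$ has no zeros or poles in $\HH$, so $P[\log|\Pi_b|]=\log|\Pi_b|$. Hence $\log|F|=P[g]-\log|\Pi_b|=h$.

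(c) For $\lambda\in\HH$ with $|\lambda|=R\ge2\omega_0$, we have $\log|G_i(\lambda)|=\log(\beta_{i3}/R)+O(1/R)$. Combining this with the bound on $\psi$ and with $w_-(R)=-\log|\Pi_b(\imath R)|$ gives the estimate on the circle.

For the truncation, note that $\PP_R\ge0$, so it suffices to consider a path of positive value. Such a path starts at a frequency with $|\omega|<\omega_0$. If it reaches $|\lambda|=R$, stop it at the first such point and continue along the circle to $\imath R$. By the estimate on the circle, its value decreases by at most $Cn/R$.
\carre

\end{document}
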